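# A Converse to the Brouwer Certificate for Transmission Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed point certificates produce convex subsets of the steady-state security set, but it has not been known how much of that set they must give up on a transmission network. We construct an explicit convex certificate and prove its converse: every change of injections that is secure with both signs is certified after division by a factor $\Lambda$. This holds for the exact AC equations on lossy meshed networks with generator and load buses, at any base point satisfying a local loading condition. The factor does not involve the number of buses. For given operating margins and losses it scales as $\kappa^{O(\lambda^2+\nu)}\log^2\kappa$, where $\kappa$ is the spread of short-circuit levels, $\lambda$ bounds the $R/X$ ratios and $\nu$ measures the loading. We also prove three lower bounds. Without losses, no size-independent factor exists. With losses, the exponent $\lambda^2$ is optimal among all convex sets, up to a constant. Finally, approximating the robustness margin within a small power of $\kappa$ is NP-hard, however small $\lambda$ is.

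## I. Introduction

The steady-state security set of a power network consists of the injections for which the AC power flow equations have a solution within the operating limits. The set is nonconvex, and AC feasibility is NP-hard [2]. Its convex subsets are therefore valuable. They can be checked in real time, embedded in larger optimization problems, and used to bound the fluctuations that an operating point tolerates.

Fixed point constructions of such subsets go back to Wu and Kumagai [3]. Nguyen, Dvijotham and Turitsyn [1] made them work for general transmission systems by applying Brouwer's theorem to a polytope of states. In their tests, the certified share of a planar cross section ranged from 53% for 57 buses to 3.6% for 1354 buses. They left the cause of this conservativeness open. They suspected low-impedance lines, and they identified the shape of the self-mapped set as the critical choice.

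To our knowledge, no bound on this conservativeness is available for transmission networks. The convex restriction in [4] improves on [1] in experiments but has no tightness guarantee. The explicit conditions in [5], [6] fix the generator phasors, and those in [7], [8] assume lossless lines. The guarantee in [9] is statistical. The closest result is [10, Theorem 3]. It shows that a norm-based certificate is tight within a factor of three, but only among solutions in the small ball where the fixed point argument already works. What is missing is a norm in which the operating limits confine the state and the nonlinearity does not grow with the network.

We supply such a norm. It measures the angle shift caused by the losses of the incremental flows. These losses cannot cancel, and the slack bus must deliver them through lines that are themselves constrained. This gives the converse in Theorem 1. Theorem 2 shows that losses are indispensable once generator buses are present. Theorem 3 shows that impedance contrast limits every convex certificate and, unless P = NP, every efficient algorithm.

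Several tools come from other fields. Green's function weights are classical for elliptic systems [11], [12], and the associated Hardy inequalities on graphs are studied in [13]. Solvability criteria that are necessary and sufficient up to constants are known for scalar Riccati equations [14]. Our norm is analogous to that of Koch and Tataru [15], and our one-sided argument adapts a device from [16]. The amplifier in the lower bounds is modeled on passive networks with gain [17] and on polyphase filters [18].

## II. Notation and problem formulation

The network is connected and has at most one line between two buses. It has a slack bus $0$, generator (PV) buses $\mathcal G$ and load (PQ) buses $\mathcal L$. The admittance matrix $Y$ may include shunts and taps. Each line $e=(k,l)$ has a fixed orientation. For a function $x$ on the buses, put
$$\nabla_e x=x_k-x_l,\qquad x_e=(x_k+x_l)/2.$$
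We write $\langle x,x'\rangle=\operatorname{Re}\sum_k\bar x_kx'_k$, and $C$ denotes absolute constants. As in [1], $\delta_2h(z)=h(z)-h(0)-h'(0)z$.

Fix a base solution $v^\star$ and write $v_k=v_k^\star\mathrm e^{z_k}$ with $z=\rho+j\theta$. The state space $\mathcal X$ is defined by $z_0=0$ and $\rho=0$ on $\mathcal G$. The injections are
$$\hat s_k(z)=q_k+jp_k=j\bar v_k(Yv)_k.\tag{1}$$
Let $F(z)$ be the deviation of $(p_{\mathcal G},p_{\mathcal L},q_{\mathcal L})$ from its base value. We assume that $J=F'(0)$ is nonsingular.

The operating limits have the form $h_i(z)\in D_i$. Here $h_i$ is the deviation of a log-voltage, an angle, a generator output or a complex line flow, and $D_i$ is a closed convex neighborhood of $0$. We assume that the limits imply
$$|\rho_k|\le \tfrac1{10},\qquad|\nabla_e\theta|\le1,\qquad|\theta_k|\le\Theta.\tag{2}$$
A state is *secure* if it meets all limits. The security set is $\mathcal S=\{F(z):z\text{ secure}\}$.

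## III. Admittance representation with loss factors

### A. Transfers and losses

There are unique complex numbers $\chi_k$, real on $\mathcal G$ and with $\chi_0=1$, for which $\sum_k\operatorname{Im}(\chi_k\hat s_k)$ is stationary at $z=0$. They are the marginal loss factors $\chi_k=-\partial p_0/\partial p_k-j\,\partial p_0/\partial q_k$. Define real quantities by
$$\chi_k\hat s_k(0)=Q_k+jP_k,\qquad -j\chi_k\bar v_k^\star Y_{kl}v_l^\star=w_e(1+j\lambda_e)+c_{kl}+jt_{kl},\tag{3}$$
where $c$ and $t$ are antisymmetric in $(k,l)$. We write $c_e=c_{kl}$ and $t_e=t_{kl}$ for $e=(k,l)$.

Call the base point *flat* if $v^\star\equiv1$ and $Y$ contains only series admittances. In that case $\chi\equiv1$ and $c=t=Q=0$, while $w_e$ is the susceptance of the line and $\lambda_e$ is its $R/X$ ratio.

**Lemma 1.** *At every bus, $\sum_lc_{kl}=0$. Put $f_k(z)=\chi_k(\hat s_k(z)-\hat s_k(0))$, $W_e=\mathrm e^{2\rho_e}$, and*
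$$O_e=W_e(\sinh\nabla\rho+j\sin\nabla\theta),\qquad E_e=W_e(\cosh\nabla\rho-\cos\nabla\theta).$$
*Then, for every complex function $\phi$ on the buses,*
$$\langle\phi,f(z)\rangle=\sum_kQ_k(\mathrm e^{2\rho_k}-1)\operatorname{Re}\phi_k+\operatorname{Re}\sum_e\big(\overline{\nabla\phi}\,\Phi_e+2\bar\phi_e\Psi_e\big),\tag{4}$$
*where*
$$\begin{aligned}\Phi_e&=w_e(1+j\lambda_e)O_e+c_eE_e+jt_e(1-W_e\cos\nabla\theta),\\ \Psi_e&=w_e(1+j\lambda_e)E_e+c_eO_e-t_eW_e\sin\nabla\theta.\end{aligned}$$

*Proof.* Let $\tilde y_{kl}$ be the second quantity in (3). By (1),
$$\chi_k\hat s_k(z)=\mathrm e^{2\rho_k}\Big[Q_k+jP_k+\sum_l\tilde y_{kl}(1-\mathrm e^{z_l-z_k})\Big].$$
The differential of $\sum_k\operatorname{Im}(\chi_k\hat s_k)$ is thus $2\sum_k[\rho_k(P_k+\sum_lt_{kl})+\theta_k\sum_lc_{kl}]$. Hence $P_k=-\sum_lt_{kl}$ on $\mathcal L$, and $\sum_lc_{kl}=0$ for $k\ne0$. Antisymmetry extends the latter identity to $k=0$. Substitute for $P_k$, use $\mathrm e^{2\rho_k}(1-\mathrm e^{z_l-z_k})=O_e+E_e$, and separate the terms that are odd and even in $(k,l)$. ∎

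For $\phi\in\mathcal X$, the left side of (4) is a fixed linear function of $F(z)$.

### B. Assumptions on the base point

**(A1)** Every line has $w_e>0$ and $0<\lambda_0\le\lambda_e\le\lambda\le1$.

**(A2)** Put $\xi_e=(|t_e|+|c_e|/\lambda_0)/w_e$. There is $\nu\le1/10$ such that $\xi_e\le\nu$ on every line and, for all real $\rho$ supported on $\mathcal L$,
$$\sum_k\Big(|Q_k|+\sum_{e\ni k}w_e\xi_e^2\Big)\rho_k^2\le\nu^2\sum_ew_e(\nabla\rho)^2.\tag{5}$$

The number $\xi_e$ measures the base loading of a line. Condition (5) is an eigenvalue test of voltage stability. It splits over the connected groups of load buses, so it restricts each load pocket and not the total load. At a flat base point, $\nu=0$.

## IV. The certificate and its converse

Put $b_{kl}=w_e+c_{kl}>0$ and $(Mx)_k=\sum_lb_{kl}(x_k-x_l)$. By Lemma 1, $M$ has zero row and column sums. Let $G\ge0$ be the inverse of $M$ with row and column $0$ deleted, padded with zeros. For $a\neq0$ define
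$$w_0=\sum_{e\ni0}w_e,\quad g^a_k=G_{ak}+\frac1{w_0},\quad\kappa=1+w_0\max_aG_{aa},\quad L=1+\ln\kappa.\tag{6}$$
Thus $\kappa$ compares the short-circuit level at the slack with that of the weakest bus. For a flat square lattice of $n$ buses with identical lines, $\kappa=O(\log n)$.

Our self-mapped sets are the balls of the following norm:
$$\|z\|^2=\max_{a\ne0}\Big(|z_a|^2+\sum_ew_eg^a_e|\nabla z|^2\Big).\tag{7}$$

For each limit choose a unit $n_i$ such that
$$|h_i'(0)z|\le n_i\|z\|,\qquad|\delta_2h_i(z)|\le n_i\|z\|^2\qquad(\|z\|\le1).\tag{8}$$
One may take $n_i=1$ for $\rho_k$ and $\theta_k$, and $n_i=2$ for $\nabla_e\theta$. For a line flow with base value $s_e^\star$, the bound $|\nabla_ez|\le(w_e\max_ag_e^a)^{-1/2}\|z\|$ allows
$$n_i=C\big(|s_e^\star|+|v_k^\star Y_{kl}v_l^\star|\,(w_e\max\nolimits_ag_e^a)^{-1/2}\big).$$
Generator outputs are treated in the same way, with a sum over the incident lines. The *headroom* $\sigma\in(0,1]$ is a number such that every $D_i$ contains the ball of radius $\sigma n_i$.

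**Construction of the inner approximation.** Put $\epsilon=\min\{1,12\lambda^2+68\nu\}$, or $\epsilon=0$ if there are no load buses. Let $\Xi=C_1\kappa^\epsilon L$, where $C_1\ge1$ is the absolute constant of Lemma 4. With the gauges $\pi_i(h)=\inf\{r>0:h\in rD_i\}$, define
$$\mathcal K=\Big\{u:\ \max_i\pi_i\big(h_i'(0)J^{-1}u\big)+\frac{16\,\Xi^2}{\sigma}\|J^{-1}u\|^2\le1\Big\}.\tag{9}$$
This set is convex. For interval and disc limits it is second-order cone representable, and forming it requires only the inverses $J^{-1}$ and $G$.

**Theorem 1.** *Assume (A1) and (A2). There are absolute constants $C,c_0>0$ for which the following holds with*
$$\Lambda=C\,\kappa^{2\epsilon}\,\frac{L(L+\lambda_0\Theta)}{\lambda_0^2\,\sigma}.\tag{10}$$

*(a) $\mathcal K\subseteq\mathcal S$.*

*(b) $\mathcal S\cap(-\mathcal S)\subseteq\Lambda\mathcal K$. If $c\equiv0$, as on radial networks and at flat base points, the term $\lambda_0\Theta$ can be omitted.*

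*(c) Suppose the limits imply $|\rho_k|,|\nabla_e\theta|\le s$, where $\nu+s+\lambda\Theta\le c_0\lambda_0/\lambda$. If $u$ and $u/2$ lie in $\mathcal S$, then $u\in\kappa^{\epsilon+2s}\Lambda\mathcal K$.*

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. The single set $\mathcal K$ then comes with a guarantee for each of the three objectives considered in [1].

*1) Loadability.* On every line through the base point, the certified two-sided margin is at least $1/\Lambda$ times the true one. Under the hypothesis of (c), the set $\kappa^{\epsilon+2s}\Lambda\mathcal K$ contains the whole secure region traced by continuation power flow along rays. It also contains every convex subset of $\mathcal S$ through the base point.

*2) Robustness.* For a centered box $\mathcal U$, let $r^\star=\sup\{r:r\mathcal U\subseteq\mathcal S\}$. The proof of (b) uses only the ball $\|J^{-1}u\|\le\sigma/(8\Xi)$, which lies in $\mathcal K$. Semidefinite programming bounds the maximum of a positive semidefinite form over a centered box within a factor $\pi/2$ [19]. Hence a certified radius of at least $r^\star/(2\Lambda)$ is computable in polynomial time.

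*3) Chance certificates.* Every symmetric distribution of $u$ satisfies $\mathbf P(u/\Lambda\notin\mathcal K)\le2\,\mathbf P(u\notin\mathcal S)$.

## V. Worst-case networks

Define the *convexity gap* as the infimum of all $\Lambda\ge1$ for which some convex $\mathcal C\subseteq\mathcal S$ satisfies $\mathcal S\cap(-\mathcal S)\subseteq\Lambda\mathcal C$. The set $\mathcal C$ need not be tractable. The networks below have a flat base point, and their only limits are (2).

**Theorem 2.** *Let $\Theta=1$. For every $n\ge4$ there is a lossless ring with $3n+2$ buses and $\kappa\le4$ whose convexity gap is at least $n^{1/3}/8$.*

**Theorem 3.** *Fix $\lambda\in(0,1]$, and consider networks whose $R/X$ ratios lie in $[\lambda/5,\lambda]$.*

*(a) For $\Theta=1$, there are such networks with arbitrarily large $\kappa$ and convexity gap at least $\kappa^{\lambda^2/700}$.*

*(b) There are $\Theta,\zeta>0$, depending only on $\lambda$, for which approximating $r^\star$ within a factor $\kappa^\zeta$ is NP-hard.*

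On the networks of Theorem 3, Theorem 1 gives the factor $O_\lambda(\kappa^{24\lambda^2}\log^2\kappa)$. The optimal exponent for convex sets is therefore of order $\lambda^2$. The proofs are in Appendix C.

## VI. Conclusion

On a lossy transmission network with moderate local loading, Brouwer's condition in the norm (7) is sufficient for security and, up to the factor (10), necessary for two-sided security. The lower bounds identify two unavoidable sources of conservativeness: vanishing losses between generator buses, and impedance contrast combined with unequal $R/X$ ratios.

These are worst-case results. The constants have not been optimized, and we report no numerical tests. We do not claim that the dependence on $\nu$, $\lambda_0$, $\sigma$ or $\Theta$ is sharp. Heavily loaded base points, distributed slack, variable generator set points, and part (c) without narrow limits remain open.

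## References

[1] H. D. Nguyen, K. Dvijotham, K. Turitsyn, "Constructing convex inner approximations of steady-state security regions," arXiv:1708.06845.

[2] D. Bienstock, A. Verma, "Strong NP-hardness of AC power flows feasibility," arXiv:1512.07315.

[3] F. F. Wu, S. Kumagai, "Steady-state security regions of power systems," *IEEE Trans. Circuits Syst.* 29, 1982.

[4] D. Lee, H. D. Nguyen, K. Dvijotham, K. Turitsyn, "Convex restriction of power flow feasibility sets," arXiv:1803.00818.

[5] S. Bolognani, S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," arXiv:1403.5031.

[6] B. Cui, X. A. Sun, "Solvability of power flow equations through existence and uniqueness of complex fixed point," arXiv:1904.08855.

[7] J. W. Simpson-Porco, "A theory of solvability for lossless power flow equations, Part I," arXiv:1701.02045.

[8] I. Bačić et al., "Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids," arXiv:2610.24595.

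[9] Z. Wang, Z. Li, S. Yang, "AC-aware steady-state security region characterization via exclusion refinement," arXiv:2610.16073.

[10] K. Dvijotham, H. Nguyen, K. Turitsyn, "Solvability regions of affinely parameterized quadratic equations," arXiv:1703.08881.

[11] S. Hildebrandt, K.-O. Widman, "Some regularity results for quasilinear elliptic systems of second order," *Math. Z.* 142, 1975.

[12] A. Koshelev, *Regularity Problem for Quasilinear Elliptic and Parabolic Systems*, Springer, 1995.

[13] M. Keller, Y. Pinchover, F. Pogorzelski, "Optimal Hardy inequalities for Schrödinger operators on graphs," *Commun. Math. Phys.* 358, 2018.

[14] K. Hansson, V. Maz'ya, I. Verbitsky, "Criteria of solvability for multidimensional Riccati equations," *Ark. Mat.* 37, 1999.

[15] H. Koch, D. Tataru, "Well-posedness for the Navier–Stokes equations," *Adv. Math.* 157, 2001.

[16] P. Briand, Y. Hu, "Quadratic BSDEs with convex generators and unbounded terminal conditions," *Probab. Theory Relat. Fields* 141, 2008.

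[17] H. Epstein, "Synthesis of passive RC networks with gains greater than unity," *Proc. IRE* 39, 1951.

[18] M. J. Gingell, "Single sideband modulation using sequence asymmetric polyphase networks," *Electr. Commun.* 48, 1973.

[19] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.* 9, 1998.

[20] T. S. Motzkin, E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.* 17, 1965.

[21] K. G. Murty, S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Math. Program.* 39, 1987.

## Appendix A. Validation of the certificate

### A. Weights

Fix $a\ne0$ and write $g=g^a$. The vector $M^Tg$ equals $1$ at $a$, $-1$ at $0$, and $0$ elsewhere. By the maximum principle, $g_0\le g_k\le g_a\le\kappa g_0$.

**Lemma 2.** *For each $\beta\ge0$ there is a weight $\omega$, equal to $g$ if $\beta=0$, with the following properties. With $\eta=\sqrt\omega$ and $K=(1+2\beta)\kappa^{\min(1,2\beta)}$,*
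$$g\le\omega\le Kg,\qquad\sum_ew_e(\nabla\eta)^2\le KL,\qquad\sum_{k\ne0}(M^T\omega)_k\le K,\tag{11}$$
$$(M^T\omega)_k\ge\tfrac12\mathbf 1_{k=a}+\beta\sum_lb_{lk}(\eta_k-\eta_l)^2\qquad(k\ne0).\tag{12}$$

*Proof.* We use the elementary inequality
$$r\ln r-r+1\ge(\sqrt r-1)^2,\tag{13}$$
which follows from $\ln r\ge2(1-r^{-1/2})$. For $\omega=\varphi(g)$, the zero column sums of $M$ give
$$(M^T\omega)_k=\varphi'(g_k)(M^Tg)_k+\sum_lb_{lk}\big[\varphi(g_k)+\varphi'(g_k)(g_l-g_k)-\varphi(g_l)\big].$$

If $\beta\le1/2$, take $\varphi(x)=g_a^\beta x^{1-\beta}$, so that $\varphi'(g_a)\ge1/2$. With $r=\omega_l/\omega_k$, the bracket equals
$$\omega_k\big[\beta+(1-\beta)r^{1/(1-\beta)}-r\big]\ge\beta\omega_k(r\ln r-r+1).$$
Now (13) gives (12).

If $\beta>1/2$, take $\varphi(x)=\sqrt{g_ax}+2\beta g_a$. Compared with the case $\beta=1/2$, the added constant leaves $M^T\omega$ unchanged and divides $(\nabla\eta)^2$ by at least $1+2\beta$. So (12) holds again.

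In both cases $1\le\varphi(x)/x\le K$ on $[g_0,g_a]$, which is the first claim of (11). Concavity gives $\varphi'(x)\le\varphi(x)/x$. Hence $|\nabla\omega|\le K|\nabla g|$ and $|\nabla\eta|\le\sqrt K|\nabla\sqrt g|$. The third claim follows:
$$\sum_{k\ne0}(M^T\omega)_k=\sum_lb_{l0}(\omega_l-\omega_0)\le K\sum_lb_{l0}(g_l-g_0)=K.$$
For the second claim, use $\sum_{k,l}b_{kl}(g_l-g_k)=0$ and (13):
$$\ln\kappa\ge g^TM\ln g=\sum_{k,l}b_{kl}\Big(g_k\ln\frac{g_k}{g_l}-g_k+g_l\Big)\ge2\sum_ew_e(\nabla\sqrt g)^2.\qquad∎$$

For a function $d$ on the lines, put $|d|_\omega^2=\sum_ew_e\omega_e|d_e|^2$. For $z=\rho+j\theta\in\mathcal X$ define
$$A(z)=|\nabla z|_\omega,\qquad B(z)^2=\sum_ew_e(\nabla\eta)^2(|z|^2)_e,\qquad T(z)=A(z)+B(\rho).$$
By (11), $B(\rho)\le\|\rho\|_\infty\sqrt{KL}$. Since $\nabla(\omega z)=\omega_e\nabla z+z_e\nabla\omega$ and $|\nabla\omega|\le2\sqrt{\omega_e}|\nabla\eta|$,
$$|\nabla(\omega z)/\omega_e|_\omega\le A(z)+2B(z).\tag{14}$$

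Let $\tilde\rho_e=(\omega\rho)_e/\omega_e$. Then $\omega_e\tilde\rho_e^2\le(\omega\rho^2)_e$ and $|\rho_e-\tilde\rho_e|\le|\nabla\rho|/2$. Applying (5) to $\eta\rho$ therefore gives
$$\sum_k|Q_k|\omega_k\rho_k^2\le\nu^2T^2,\qquad|\xi\tilde\rho|_\omega\le\tfrac34\nu T,\qquad|\xi\rho_e|_\omega\le\nu\big(\tfrac54A+\tfrac34B(\rho)\big).\tag{15}$$

### B. The Jacobian and the residual

**Lemma 3.** *Let $0<\tau\le2$ and $\beta=6\lambda^2+34\nu+\tau$, or $\beta=\tau$ if $\mathcal L=\emptyset$. For $z\in\mathcal X$,*
$$\langle\omega z,f'(0)z\rangle\ge\tfrac1{10}\big(A(z)^2+\tau B(z)^2+|z_a|^2\big).$$

*Proof.* Linearizing (4) gives
$$\begin{aligned}\langle\omega z,f'(0)z\rangle={}&\langle\omega z,Mz\rangle+\sum_e\lambda_ew_e\nabla\omega\,\operatorname{Re}(j\bar z_e\nabla z)\\&-2\sum_et_e\big(\rho_e\nabla(\omega\theta)+(\omega\rho)_e\nabla\theta\big)+2\sum_kQ_k\omega_k\rho_k^2.\end{aligned}$$
By (12) and $b_{kl}\ge(1-\nu)w_e$, the first term satisfies
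$$\langle\omega z,Mz\rangle=\tfrac12\sum_{k,l}\omega_kb_{kl}|z_k-z_l|^2+\tfrac12\sum_k(M^T\omega)_k|z_k|^2\ge(1-\nu)(A^2+\beta B^2)+\tfrac14|z_a|^2.$$
The second term has modulus at most $2\lambda AB\le A^2/5+5\lambda^2B^2$. By (14) and (15), the last two have total modulus at most
$$(4\nu+2\nu^2)(A+B)^2\le6\nu A^2+30\nu B^2.$$
Add these bounds and use $\nu\le1/10$. If $\mathcal L=\emptyset$, then $\rho=0$ and only the first term is present. ∎

For $\tau=1/L$ this weight has $K\le C\kappa^\epsilon$, because $\kappa^{1/L}\le\mathrm e$. Write $[z]^2=\max_a\sum_ew_eg_e^a|\nabla z|^2$.

**Lemma 4.** *Let $x\in\mathcal X$ satisfy $Jx=\sum_i\pm\delta_2F(z^i)$, with at most three terms. Suppose each $z^i$ has $|\rho_k|,|\nabla_e\theta|\le s\le2$. For the weight of Lemma 3,*
$$A(x)^2+|x_a|^2\le C\Big(\frac{s^2}\tau+\|\operatorname{Re}x\|_\infty+\lambda\|\operatorname{Im}x\|_\infty\Big)\max_iT(z^i)^2.\tag{16}$$
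*For a single such state $z$,*
$$\|J^{-1}\delta_2F(z)\|\le C\kappa^\epsilon\big([z]^2+Ls^2\big).\tag{17}$$
*In particular, $\|J^{-1}\delta_2F(z)\|\le C_1\kappa^\epsilon L\|z\|^2$ whenever $\|z\|\le1$.*

*Proof.* Put $d_e=|\nabla z|+\xi_e|\rho_e|$, so that $|d|_\omega\le2T(z)$ by (15). Expand the formulas of Lemma 1, using $|t_e|\le\xi_ew_e$ and $|c_e|\le\lambda_0\xi_ew_e$. This gives
$$|\delta_2\Phi_e|\le Cw_es\,d_e,\qquad|\operatorname{Re}\delta_2\Psi_e|\le Cw_ed_e^2,\qquad|\operatorname{Im}\delta_2\Psi_e|\le C\lambda w_ed_e^2.$$
By (4), (14) and (15),
$$|\langle\omega x,\delta_2f(z)\rangle|\le Cs\big(A(x)+B(x)\big)T(z)+C\big(\|\operatorname{Re}x\|_\infty+\lambda\|\operatorname{Im}x\|_\infty\big)T(z)^2.$$
Since $\omega x\in\mathcal X$, we have $\langle\omega x,f'(0)x\rangle=\sum_i\pm\langle\omega x,\delta_2f(z^i)\rangle$. Lemma 3 and Young's inequality yield (16).

For (17), take $x=J^{-1}\delta_2F(z)$, $\tau=1/L$ and $Z=2K([z]^2+Ls^2)$. Both $T(z)^2$ and $s^2/\tau$ are at most $Z$. Maximizing (16) over $a$ and using $\omega\ge g^a$ gives $\|x\|^2\le C(Z+\|x\|)Z$. Hence $\|x\|\le CZ$. The last claim follows with $s=2\|z\|$. ∎

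### C. Proof of Theorem 1(a)

Let $u\in\mathcal K$ and $y=J^{-1}u$, so that $\|y\|\le1/(4\Xi)$. By Lemma 4, the map $z\mapsto y-J^{-1}\delta_2F(z)$ sends the ball $\|z\|\le2\|y\|$ into itself. Brouwer's theorem gives a point $z$ of this ball with $F(z)=u$ and $\|z-y\|\le4\Xi\|y\|^2$.

By (8), $|h_i(z)-h_i'(0)y|\le8\Xi n_i\|y\|^2$. Gauges are subadditive and satisfy $\pi_i(h)\le|h|/(\sigma n_i)$. So (9) implies $\pi_i(h_i(z))\le1$, and $z$ is secure. ∎

## Appendix B. The converse

### A. Loss balance

Define the incremental loss of a line by
$$\Gamma_e(z)=\operatorname{Im}\delta_2\Psi_e=\lambda_ew_eE_e+c_e(W_e\sin\nabla\theta-\nabla\theta).$$

**Lemma 5.** *For every weight of Lemma 2 and every secure $z$,*
$$\Big|\sum_{k\ne0}\omega_k\operatorname{Im}f_k(z)-2\sum_e\omega_e\Gamma_e(z)\Big|\le C\big(K(\Theta+L)+\sqrt{KL}\,A(z)\big),\tag{18}$$
$$\sum_e\omega_e\Gamma_e(z)\ge\lambda_0\big(\tfrac1{15}A(z)^2-\sqrt{KL}\,A(z)\big).\tag{19}$$

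*Proof.* By (4) with $\phi=j\omega$, the difference in (18) equals
$$\omega^TM\theta-\omega_0\operatorname{Im}f_0+\sum_e\nabla\omega\,(\operatorname{Im}\Phi_e-w_e\nabla\theta).$$
The first term has modulus at most $K\Theta$, by (11) and (12). The second has modulus at most $CK$, since $\omega_0\le K/w_0$ and (2) gives $|f_0|\le Cw_0$. Finally $|\Phi_e|\le Cw_ed_e$, so Cauchy–Schwarz and (11) bound the third by $C\sqrt{KL}\,T(z)$. This proves (18).

Under (2) we have
$$E_e\ge\tfrac38|\nabla z|^2,\qquad|W_e\sin\nabla\theta-\nabla\theta|\le\tfrac94|\rho_e||\nabla z|+\tfrac16|\nabla z|^2.$$
By (15), the left side of (19) is therefore at least
$$\lambda_0\Big[\big(\tfrac38-\tfrac\nu6-\tfrac{45\nu}{16}\big)A^2-A\,B(\rho)\Big].$$
The coefficient of $A^2$ exceeds $1/15$. ∎

The sum $\sum_{k\ne0}\omega_k\operatorname{Im}f_k(z)$ is linear in $F(z)$. It can thus be cancelled between collinear injections, which leaves only the losses. Put $\Omega=(L+\lambda_0\Theta)/\lambda_0^2$.

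### B. Proof of Theorem 1(b)

Let $z^\pm$ be secure with $F(z^\pm)=\pm u$. Take $\omega=g^a$, so $K=1$. Apply (18) to both states and add. With $X^2=A(z^+)^2+A(z^-)^2$, inequality (19) gives
$$\lambda_0X^2\le C(\Theta+L+\sqrt L\,X).$$
Thus $X^2\le C\Omega$ for every $a$. Together with (2), this gives $[z^+]^2\le C\Omega$ and $\|z^+\|\le C\Omega$.

Since $J^{-1}u=z^++J^{-1}\delta_2F(z^+)$, inequality (17) yields $\|J^{-1}u\|\le C\kappa^\epsilon\Omega$. By (8) and (9), $\mathcal K$ contains every $u'$ with $\|J^{-1}u'\|\le\sigma/(8\Xi)$. Hence $u\in\Lambda\mathcal K$.

If $c\equiv0$, then $\theta_a=g^TM\theta=\sum_ew_e\nabla g\nabla\theta$, which has modulus at most $2\sqrt L\,A(z)$. This estimate replaces both uses of $|\theta_k|\le\Theta$, and the argument goes through with $\Omega=L/\lambda_0^2$. ∎

### C. Proof of Theorem 1(c)

Let $z'$ and $z''$ be secure states for $u/2$ and $u$. Use the weight of Lemma 3 with $\tau=1/L+s$, for which $K\le C\kappa^{\epsilon+2s}$. Put
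$$X^2=A(z')^2+A(z'')^2,\qquad Z=X^2+KL.$$
The state $x=z''-2z'$ satisfies $Jx=2\delta_2F(z')-\delta_2F(z'')$. So (16) gives $A(x)^2\le C(s+\lambda\Theta)Z$.

For either state, $E_e=\frac12|\nabla z|^2(1+O(s))$. With (15), this gives
$$2\sum_e\omega_e\Gamma_e(z)=\sum_e\lambda_ew_e\omega_e|\nabla z|^2+O\big((\lambda s+\lambda_0\nu)Z\big).$$
On every line $|\nabla z'|^2\le\frac13|\nabla z''|^2+|\nabla x|^2$, and hence
$$|\nabla z''|^2-2|\nabla z'|^2\ge\tfrac15\big(|\nabla z''|^2+|\nabla z'|^2\big)-3|\nabla x|^2.$$
Combining these bounds with the hypothesis of (c), we obtain
$$2\sum_e\omega_e\big(\Gamma_e(z'')-2\Gamma_e(z')\big)\ge\lambda_0\big(\tfrac15X^2-Cc_0Z\big).$$
By (18), the left side is at most $C(K(\Theta+L)+\sqrt{KL}\,X)$. For small $c_0$ it follows that $X^2\le CK\Omega$, so $[z'']^2\le CK\Omega$. The proof ends as in part (b), with the extra factor $K$. ∎

## Appendix C. Lower bounds

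If $\pm u^1,\pm u^2\in\mathcal S$ and some convex set achieves the factor $\Lambda$, then
$$(u^1+u^2)/(2\Lambda)\in\mathcal S.\tag{20}$$

### A. Proof of Theorem 2

Take a path of $3n$ lines of susceptance $n$ between generator buses. Join both ends to the slack by lines of susceptance $1$. The ring has total reactance $5$, so $\kappa\le1+2\cdot\frac54<4$.

For $x\in\mathbb R^3$, let $u(x)$ be the injections balanced by the periodic flows $nx_1,nx_2,nx_3,nx_1,\dots$ on the path. Any solution differs from these flows by a circulation $\varphi$, and $|\varphi|\le1$. The angle differences sum to zero around the ring, so a secure solution satisfies
$$n\sum_{i=1}^3\arcsin(x_i+\varphi/n)+2\arcsin\varphi=0.$$
The vectors $\pm(\frac12,-\frac12,0)$ and $\pm(\frac12,0,-\frac12)$ give secure solutions with $\varphi=0$.

By (20), $x=(\tau,-\tau/2,-\tau/2)$ must give a secure solution for $\tau=1/(2\Lambda)$. We have $\arcsin\tau-2\arcsin(\tau/2)\ge\tau^3/8$. The shift $\varphi/n$ changes each arcsine by at most $2/n$, and $|\arcsin\varphi|\le1$ by (2). Hence $n\tau^3/8\le8$, that is, $\Lambda\ge n^{1/3}/8$. ∎

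### B. A passive amplifier

Let $N$ be the least positive integer for which $\alpha=\pi/N$ satisfies $3\alpha\le\arctan\lambda$. Then $N\ge12$ and $\alpha\ge\lambda/5$.

Take buses $(i,m)$ with $0\le i\le d$ and $m\in\mathbb Z_N$. For $i\ge1$, bus $(i,m)$ is a load bus with zero injection. Join it to $(i-1,m)$ by a line whose admittance $y$ satisfies $jy=4^{-i}\mathrm e^{3j\alpha}$. Join it to $(i-1,m+1)$ by a line with $jy=4^{-i}\mathrm e^{j\alpha}$. Bus $(0,0)$ is the first terminal, with voltage $v_+$. The other buses of layer $0$ are merged into the second terminal, with voltage $v_-$, and parallel lines are combined.

The internal voltages depend linearly on the terminal voltages. For $h\in\{-1,0,1\}$ put $x_i=\sum_m(v_{i,m}-v_-)\mathrm e^{-jh\alpha(2m+i)}$. Then $x_0=v_+-v_-$, and Kirchhoff's law gives
$$\begin{aligned}5\cos\alpha\;x_i&=4\cos((1-h)\alpha)\,x_{i-1}+\cos((1+h)\alpha)\,x_{i+1}\qquad(0<i<d),\\ \cos\alpha\;x_d&=\cos((1-h)\alpha)\,x_{d-1}.\end{aligned}$$
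Solve backwards in the form $x_{i-1}=r_ix_i$.

- For $h=1$, we have $r_d=\cos\alpha$ and $r_i=(5\cos\alpha-\cos2\alpha/r_{i+1})/4$. This increasing map sends $[\frac12,1]$ into $[\frac12,1-\alpha^2/10]$.
- For $h=0$, all $r_i$ equal $1$.
- For $h=-1$, all $r_i$ are at least $1$, because $5\cos\alpha-1\ge4\cos2\alpha$.

Consequently
$$|x_d|\ge\mathrm e^{d\alpha^2/10}|x_0|\quad(h=1),\qquad|x_d|\le|x_0|\quad(h=0,-1).\tag{21}$$

The terminal current $I$ satisfies $\sum_ey_e|\nabla v|^2=\overline{(v_+-v_-)}\,I$. Cauchy–Schwarz at the first terminal gives $|I|^2\le\frac12\sum_e|y_e||\nabla v|^2$. All admittances lie in a sector of width $2\alpha$, so $|I|\le|v_+-v_-|$.

### C. Proof of Theorem 3(a)

Make both terminals load buses with zero injection. Join each terminal to its own pair of new load buses, and join these four buses to the slack. All new lines have $jy=\mathrm e^{2j\alpha}$. Give the first pair the injections $p-jq=\pm\tau_+y$, and the second pair $p-jq=\pm\tau_-y$. The voltages $v',v''$ of the first pair obey
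$$\bar v'(2v'-1-v_+)=\tau_+,\quad\bar v''(2v''-1-v_+)=-\tau_+,\quad v'+v''-2v_+=I/y.$$
The second pair obeys the same equations with $v_-$, $\tau_-$ and $-I$.

Set $I=0$. By the implicit function theorem, these equations have a real solution close to $1$ when $\tau_+=\tau_0$, a small absolute constant. Reversing the sign of $\tau_+$ only exchanges $v'$ and $v''$. So all four choices $(\tau_+,\tau_-)=(\pm\tau_0,\pm\tau_0)$ are secure, with the amplifier at constant voltage.

Now suppose $(\tau,0)$ is secure. By (21), both $|v_+-v_-|$ and $|I|$ are at most $\delta=2N\mathrm e^{-d\alpha^2/10}$. The equations of the second pair give $v_-=1+O(\delta)$, hence $v_+=1+O(\delta)$. Those of the first pair then give
$$v'+v''=2+O(\delta),\qquad|v'|^2+|v''|^2=2+O(\delta).$$
Thus $|v'-1|^2+|v''-1|^2=O(\delta)$, and $\tau=O(\sqrt\delta)$ for large $d$.

By (20), $\Lambda\ge C^{-1}N^{-1/2}\mathrm e^{d\alpha^2/20}$. Since $\kappa$ is of order $4^d$ and $\alpha\ge\lambda/5$, this exceeds $\kappa^{\lambda^2/700}$ for large $d$. ∎

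### D. Proof of Theorem 3(b)

Implied constants now depend on $\lambda$. We choose a small $\Theta$, then a rational $\mu>0$ much smaller than $\Theta$, then a large integer $q$. The size $n$ of the instance is assumed to be large.

*Cells.* A cell is a network of zero-injection load buses with an input $k$, an output $o$, and the slack as third terminal. We scale it so that the current $I$ it draws from $o$ satisfies
$$jI=(1+j\lambda')(v_o-1)-\gamma(v_k-1).$$
We call $\gamma$ its gain.

Connect the amplifier between $k$ and the slack, so that $v_{d,m}-1=H_m(v_k-1)$. For every $\psi$, (21) shows that the real sequence $\operatorname{Re}(\mathrm e^{j\psi}H_m)$ has sum of modulus at most $1$. Its first Fourier coefficient tends to infinity with $d$, uniformly in $\psi$, and hence so does its maximum. For some fixed $d$, the convex hull of the $H_m$ therefore contains the disc $|\gamma|\le7$.

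Join $o$ to $(d,m)$ by a very weak line with $R/X=\lambda/2$, and perturb all data to rationals. The gain is then as close as we wish to $(1+j\lambda/2)H_m$. Connecting these $N$ cells in parallel with rational weights realizes every rational gain with $|\gamma|\le5$. All the resulting cells have $0\le\lambda'\le1$ and obey uniform bounds.

*Gates.* A gate is a generator bus $o$ with zero injection. It is fed by cells whose nonnegative weights sum to at most $1$, and a line to the slack takes the remaining weight. All these admittances are multiplied by a common scale. Let $X$ be the weighted sum of the terms $\gamma(\mathrm e^{j\theta_k}-1)$. The active power balance at $o$ is
$$\sin\theta_o+\lambda'(1-\cos\theta_o)=\operatorname{Im}(\mathrm e^{-j\theta_o}X)+\varepsilon_o.\tag{22}$$
Each gate $o'$ fed by $o$ contributes to $\varepsilon_o$ a term $O(|\theta_o|+|\theta_{o'}|)$, multiplied by the ratio of the two scales. When all angles are at most $\Theta$, (22) implies
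$$\theta_o=(\operatorname{Im}X+\varepsilon_o)\big(1+O(|X|+|\varepsilon_o|)\big).$$
In particular, gates with gains $\mp2j$ compute weighted sums of the terms $\pm\theta_k^2$ to leading order.

*Encoding a graph.* We reduce from the question whether a graph on $n$ vertices has a clique of size $\ell$, where $2\le\ell\le n$. As in [21], we pass to a quartic form. Put $x_i=u_i^2$ and
$$P(u)=2\sum_{\text{edges }\{i,l\}}x_ix_l-\Big(1-\frac1{2\ell}-\frac1{2(\ell-1)}\Big)\Big(\sum_ix_i\Big)^2.$$
By [20], the maximum of the first term on the unit simplex is one minus the reciprocal of the clique number. If there is no $\ell$-clique, then $P(u)\le-\|u\|_2^4/(2n^2)$ for all $u$. If there is one, then $P(\hat u)\ge1/(2n^2)$ for some unit vector $\hat u$.

Let $u_1,\dots,u_n$ be the injections of $n$ generators, each joined to the slack by a line of susceptance $1$. Let $\mathcal U=[-1,1]^n$ in these coordinates. A first layer of gates, at scale $4^{-n}$, computes $x_i$, $(x_i+x_l)/2$ and $\frac1n\sum_ix_i$. The form $P$ is a combination of the squares of these quantities, with total absolute coefficient at most $4n^2$. So one further gate, at scale $4^{-2n}$, has the angle
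$$\vartheta_0=\frac{P(u)}{4n^2}+O\big(\|u\|_\infty^5+n4^{-n}\big).\tag{23}$$

*Amplifying one sign.* Append a chain of $n$ gates with gain $1+\mu+4j$, scales $4^{-3n}q^{-i}$ and angles $\vartheta_i$. Backward induction in (22) gives $|\vartheta_i|=O(|\vartheta_{i-1}|)$, so the error $\varepsilon_o$ at gate $i$ is $O(|\vartheta_{i-1}|/q)$. Expand (22) to second order. The quadratic coefficient is $2-\lambda'/2+O(\mu+\Theta+1/q)$, and hence
$$\vartheta_i=\vartheta_{i-1}(1+\mu_i+k_i\vartheta_{i-1}),\qquad\mu_i\in[\tfrac\mu2,\tfrac{3\mu}2],\quad k_i\in[1,3].\tag{24}$$
This recursion preserves $[-2\mu,0]$. It at most doubles values in $[0,\mu]$, and it multiplies every positive value by at least $1+\mu/2$.

*The case of a clique.* Take $u=r\hat u$ with $r=(1+\mu/2)^{-n/5}$. In a secure solution, (23) gives $\vartheta_0\ge r^4/(16n^4)$. Then (24) gives $\vartheta_n>\Theta$, a contradiction. Hence $r^\star\le(1+\mu/2)^{-n/5}$.

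*The case of no clique.* Let $\|u\|_\infty\le n^{-5}$, and consider a solution whose generator angles lie in $[-\Theta,\Theta]$. By (23), $-\mu\le\vartheta_0\le2^{-n}\mu$. By (24), all generator angles then lie in $[-2\mu,2\mu]$.

This bound persists when we first scale the terms $\varepsilon_o$ to zero and then scale $u$ to zero. The final system is triangular, and its only solution in the cube is the nondegenerate solution $0$. By homotopy invariance of the Brouwer degree, the original system has a solution in the cube. Its load voltages are $1+O(\mu)$, so it is secure. Hence $r^\star\ge n^{-5}$.

The network has polynomial size and bit length, and $\kappa\le\mathrm e^{O(n)}$. For a small enough $\zeta>0$, the two bounds on $r^\star$ therefore differ by more than the factor $\kappa^{2\zeta}$. An approximation within $\kappa^\zeta$ would decide the clique problem. ∎
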